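# Rate-optimal one-sided confidence sequences for relative recursive regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Slaoui and Khardani estimated the relative regression function $r$ recursively and gave an asymptotic confidence interval for $r(x)$ at one sample size. We determine how far such an interval can be made valid along the whole of an i.i.d. stream, given a known second-order bound on the smoothing bias at $x\in\mathbb R^d$. Without further information, no nontrivial lower limit exists. In contrast, we construct a recursive upper limit that covers $r(x)$ at all sample sizes simultaneously, using no moments beyond the two that define $r$. Suppose in addition that five inverse moments are locally bounded, and that the numerator and denominator of $r$ are positive at $x$ and have Hessians with modulus of continuity $O((\log\log 1/h)^{-a})$ there, for a given $a\in[0,2/d]$. Then the excess of our limit over $r(x)$ is

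$$O_{\mathbb P}\big(n^{-2/(d+4)}(\log\log n)^{(2-ad)/(d+4)}\big),$$

and no simultaneous upper limit has a better rate throughout this class. In particular, with Hölder continuous Hessians the iterated logarithm disappears, and continuous monitoring keeps the optimal fixed-sample rate.

**Keywords:** relative regression, recursive estimation, confidence sequence, law of the iterated logarithm, lower bound

**MSC:** 62G08, 62G15, 62L12

## 1 Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)\in\mathbb R^d\times(0,\infty)$, $d\ge1$. As shown in [13], the predictor of $Y$ with the smallest mean squared relative error is

$$r(x)=\frac{\mathbb E[Y^{-1}\mid X=x]}{\mathbb E[Y^{-2}\mid X=x]}.$$

Kernel estimators of $r$ were studied in [10]. Slaoui and Khardani [15] introduced a recursive version for data streams, with error of order $n^{-2/(d+4)}$, and derived a confidence interval from its normal limit. Their interval is asymptotic, assumes inverse moments of every order, and concerns a sample size chosen in advance.

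A stream, however, is inspected repeatedly. The guarantee suited to it is that of a confidence sequence [14]. For an upper limit $U_n$, this means

$$\mathbb P\big(r(x)\le U_n\ \text{ for all } n\ge1\big)\ge1-\alpha. \tag{1}$$

Confidence sequences for means are constructed in [8, 14, 17], and the best rate obtained there is $(\log\log n/n)^{1/2}$. Farrell [6] proved that the iterated logarithm is unavoidable for sequential tests in exponential families, and [5, 11] give related lower bounds for time-uniform estimation. In our problem, the usual union bound over geometric epochs leads to the rate $(\log\log n/n)^{2/(d+4)}$. At a fixed sample size, [3] obtained nonasymptotic deviation bounds for heavy-tailed regression with a known variance bound. Some information on tails is generally needed [1], as is some information on bias [12], although certain functionals admit inference on one side only [4].

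In this paper we assume a known bias bound and establish three facts.

1. Inference on $r(x)$ is one-sided. Nontrivial lower limits do not exist, even at a fixed $n$, whereas (1) can be achieved recursively with no bound on any moment.
2. Under the smoothness assumed in [15], the best rate for the excess $U_n-r(x)$ is $(\log\log n/n)^{2/(d+4)}$.
3. With slightly more smoothness, the excess is $O_{\mathbb P}(n^{-2/(d+4)})$, which is optimal even at a fixed $n$. We find the exact power of $\log\log n$ between these two cases. Coverage does not rely on the extra smoothness.

To our knowledge, this disappearance of the iterated logarithm and its threshold are new. The construction combines the estimator of [15] with two known tools: mixtures of exponential supermartingales [8, 14, 17], and the reuse of the significance level after a rejection in ordered testing [9, 16, 18]. The lower bounds adapt the arguments of [1], [6] and [12].

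Section 2 presents the bound and Section 3 states the results. Section 4 concludes, and Section 5 contains the proofs.

## 2 Presentation of the confidence bound

Fix $x\in\mathbb R^d$, $\alpha\in(0,1)$, $L>0$ and $a\in[0,2/d]$. Let $B_\rho$ be the closed ball with centre $x$ and radius $\rho$. Put

$$\ell_n=\log\log(n+16),\qquad h_n=\big(\ell_n^{1+2a}/n\big)^{1/(d+4)},\qquad v_n=n^{-2/(d+4)}\ell_n^{(2-ad)/(d+4)}.$$

Then $\ell_n\ge1$ and

$$v_n=h_n^2\ell_n^{-a},\qquad nv_n^2h_n^d=\ell_n. \tag{2}$$

The numbers $\varepsilon_i=v_{2^i}$ satisfy $1/2\le\varepsilon_{i+1}/\varepsilon_i\le(3/4)^{2/(d+4)}$.

**The pilot estimator.** Let $K$ be a continuous kernel supported in the unit ball, with integral one and vanishing moments of orders one and two. We use the estimator $r_n=\phi_n/\psi_n$ of [15] with stepsize $1/n$, where

$$\phi_n=\frac1n\sum_{k=1}^n\frac{Y_k^{-1}}{h_k^d}K\Big(\frac{x-X_k}{h_k}\Big),\qquad \psi_n=\frac1n\sum_{k=1}^n\frac{Y_k^{-2}}{h_k^d}K\Big(\frac{x-X_k}{h_k}\Big).$$

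Set $\theta_0=\log Y_1$. For $i\ge1$, set $\theta_i=\log r_{2^i}$ if $\phi_{2^i}$ and $\psi_{2^i}$ are positive, and $\theta_i=\theta_{i-1}$ otherwise. The accuracy of the pilot is assessed from its past movements by

$$A_i=\max\Big\{1,\ \max_{1\le l\le i}\frac{|\theta_l-\theta_{l-1}|}{\varepsilon_{l-1}-\varepsilon_l}\Big\},\qquad \delta_i=2A_i\varepsilon_i.$$

**The trials.** The pilot proposes a candidate upper limit, and later observations try to certify it. We call one such attempt a trial. Trials are run one at a time.

A trial of index $i$ begins just after observation $2^i$, with

$$t=e^{\theta_i+4\delta_i},\qquad \rho=\min\{1,(\delta_i/L)^{1/2}\},\qquad \tau=te^{-L\rho^2},\qquad \lambda=\min\{1,\delta_i\}.$$

Its candidate is $t$. For $k>2^i$, it records the score

$$\xi_k=\mathbf 1\{X_k\in B_\rho\}\Big(\frac{\tau^2}{Y_k^2}-\frac{\tau}{Y_k}\Big)\ \ge\ -\frac14. \tag{3}$$

This inequality holds whatever the size of the response, and it is the feature of relative error that we exploit. For $n\ge 2^i$, define

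$$S_n=\sum_{2^i<k\le n}\xi_k,\qquad V_n=\sum_{2^i<k\le n}\xi_k^2,\qquad M_n=\int_0^1\exp\big(z\lambda S_n-z^2\lambda^2V_n\big)\,dz.$$

Let $\kappa$ be one plus the number of earlier trials that failed. The trial *succeeds* at the first $n\le4^i$ such that

$$M_n\ge\kappa(\kappa+1)/\alpha. \tag{4}$$

If there is no such $n$, it *fails* at time $4^i$.

The first trial has index $1$. When a trial of index $i$ ends at time $n$, the next has index $i'=\lceil\log_2n\rceil$. Thus $i<i'\le2i$, and $\kappa\le i$.

**The bound.** We define

$$U_n=\text{the smallest candidate whose trial has succeeded by time } n, \tag{5}$$

with $U_n=\infty$ before the first success. Computing $U_n$ takes a fixed number of registers, and multiplying all responses by a constant multiplies $U_n$ by that constant.

The threshold in (4) rises only after a failure. A union bound would raise it after every trial, which is what produces the iterated logarithm.

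## 3 Assumptions and main results

Let $P$ be the law of $(X,Y)$. We also write $P$ for the law of the stream. The best constant relative predictor on $B_\rho$ is

$$\bar r(\rho)=\frac{\mathbb E[Y^{-1}\mathbf 1\{X\in B_\rho\}]}{\mathbb E[Y^{-2}\mathbf 1\{X\in B_\rho\}]}.$$

We use the following assumptions.

**(A1)** For $0<\rho\le1$, the denominator of $\bar r(\rho)$ is positive and finite. There is a number $r=r(P)\in(0,\infty)$ such that $|\log(\bar r(\rho)/r)|\le L\rho^2$ for all such $\rho$.

**(A2)** The pair $(X,Y)$ has a density $f$, and $u\mapsto\int(1+y^{-5})f(u,y)\,dy$ is bounded on $B_1$.

**(A3)** The functions $\phi(u)=\int y^{-1}f(u,y)\,dy$ and $\psi(u)=\int y^{-2}f(u,y)\,dy$ are twice differentiable on $B_1$ and positive at $x$. Their Hessians are continuous at $x$ and, as $u\to x$,

$$\|\nabla^2\phi(u)-\nabla^2\phi(x)\|+\|\nabla^2\psi(u)-\nabla^2\psi(x)\|=O\Big(\big(\log\log\|u-x\|^{-1}\big)^{-a}\Big).$$

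**(A4)** Assumption (A1) holds with some constant $L_0<L$, and $f$ is bounded away from zero near $(x,y_0)$ for some $y_0>0$.

We denote by $\mathcal S_a$ the class of laws satisfying (A1)–(A3).

### Discussion of the assumptions

On $\mathcal S_a$ we have $r(P)=\phi(x)/\psi(x)=r(x)$. Assumptions (A2) and (A3) with $a=0$ follow from those of [15]. They imply (A1) for some finite $L$, because linear terms integrate to zero over a ball. The additional requirement is therefore that $L$ be known.

The classes $\mathcal S_a$ decrease with $a$, but even $a=2/d$ asks very little: Hölder continuity of the Hessians with any positive exponent suffices. Assumption (A4) is used only for lower bounds. It excludes degenerate laws and laws that exhaust the bias bound.

### 3.1 Results on the recursive bound

**Theorem 1 (Coverage).** *Under (A1) alone, the bound (5) satisfies*

$$P\big(r\le U_n\text{ for all }n\ge1\big)\ge1-\alpha.$$

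**Theorem 2 (Rate).** *For every $P\in\mathcal S_a$, almost surely only finitely many trials fail, and*

$$(U_n-r)_+=O_{\mathbb P}(v_n).$$

*If $a=0$, then also $(U_n-r)_+=O(v_n)$ almost surely.*

**Corollary 1.**

1. *Let $U_n^*$ be the minimum of the bounds (5) for $a=0$ and $a=2/d$, each computed with $\alpha/2$. It satisfies (1) under (A1). Its excess $(U_n^*-r)_+$ is almost surely $O((\ell_n/n)^{2/(d+4)})$ for $P\in\mathcal S_0$, and is $O_{\mathbb P}(n^{-2/(d+4)})$ for $P\in\mathcal S_{2/d}$.*
2. *Suppose that $Y\ge y_*$ for a known $y_*>0$. Then there are recursive two-sided intervals that, under (A1), contain $r$ for all $n$ with probability at least $1-\alpha$. Their length is $O_{\mathbb P}(v_n)$ for $P\in\mathcal S_a$.*

### 3.2 Results on arbitrary confidence bounds

In this subsection, a bound at time $n$ is any measurable function of the first $n$ observations. It need not be recursive.

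**Proposition 1 (No lower limit).** *For every $n$, every statistic $D_n$ and every $P\in\mathcal S_a$,*

$$\inf_{Q\in\mathcal S_a}Q\big(D_n\le r(Q)\big)\le P(D_n\le0).$$

*The same holds within the subclass of laws whose inverse moments are all finite.*

Hence a lower limit of level $1-\alpha$ is trivial with probability at least $1-\alpha$. Any interval whose lower endpoint is consistent has worst-case coverage tending to zero. In particular, the pointwise guarantee of [15] cannot be made uniform over these classes.

The next theorem shows that both rates in Corollary 1(1) are optimal at each law of the corresponding class satisfying (A4). It requires coverage only at each $n$ separately.

**Theorem 3 (Lower bounds at a given law).** *Suppose that $Q(r(Q)\le\widetilde U_n)\ge1-\alpha$ for every $n$ and every $Q\in\mathcal S_a$. Let $P\in\mathcal S_a$ satisfy (A4). Then*

$$\lim_{c\downarrow0}\liminf_{n\to\infty}P\big(\widetilde U_n-r\ge cn^{-2/(d+4)}\big)\ge1-\alpha, \tag{6}$$

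*and, for some $c>0$,*

$$P\big(\widetilde U_n-r\ge c(\ell_n/n)^{2/(d+4)}\text{ infinitely often}\big)\ge1-\alpha. \tag{7}$$

By (7), the iterated logarithm always appears at some random times. Our last theorem identifies when simultaneous coverage forces it into the rate in probability.

**Theorem 4 (Optimal power of the iterated logarithm).** *Suppose that $(\widetilde U_n)$ satisfies (1) for every law in $\mathcal S_a$. For every positive sequence $w_n=o(v_n)$, there is a law $P\in\mathcal S_a$, under which $1\le Y\le2$, such that*

$$\limsup_{n\to\infty}P\big(\widetilde U_n-r>w_n\big)\ge1-\alpha.$$

The law $P$ does not depend on $n$. Applying the theorem to $(w_nv_n)^{1/2}$ shows that the excess cannot be $O_{\mathbb P}(w_n)$ throughout $\mathcal S_a$.

## 4 Conclusion

Given a bias bound, the two endpoints of the interval of [15] behave very differently. The lower one cannot be given a finite-sample guarantee without more information on small responses. The upper one can be replaced by a recursive bound that is valid at all times and has the optimal rate $v_n$ on $\mathcal S_a$. Among the classes $\mathcal S_a$, $0\le a\le2/d$, the fixed-sample rate is compatible with continuous monitoring exactly when $a=2/d$.

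Our rates are pointwise in the law, as in [15], and we have not optimized the constants. Finding the smallest constant factor that monitoring costs remains open.

## 5 Proofs

Let $\mathcal F_n$ be the σ-field generated by the first $n$ observations. The positive constants $c,C$ may change between occurrences and may depend on $P,d,a,L,\alpha$ and $K$.

We use Ville's inequality: a nonnegative supermartingale starting at $1$ reaches $b$ with probability at most $1/b$. We also use the inequality of [2]: for independent centred variables and $1\le p\le2$, one has $\mathbb E|\sum Z_k|^p\le2\sum\mathbb E|Z_k|^p$.

We begin with three lemmas. The first is a bounded law of the iterated logarithm of a familiar kind; see [7] for density estimators.

**Lemma 1.** *For $P\in\mathcal S_a$, we have $r_n-r=O(v_n)$ almost surely.*

*Proof.* We treat $\psi_n$; the argument for $\phi_n$ is identical. Let $\eta_k=Y_k^{-2}h_k^{-d}K((x-X_k)/h_k)$. Finitely many terms contribute $O(1/n)$, so we consider only large $k$.

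Taylor's formula, (A3) and (2) give $|\mathbb E\eta_k-\psi(x)|\le Ch_k^2\ell_k^{-a}=Cv_k$. Put $b_k=kv_k/\ell_k$, so that $h_k^{-d}=v_kb_k$ by (2). By (A2), $\mathbb E|\eta_k|^p\le C(v_kb_k)^{p-1}$ for $p=2$ and $p=5/2$. Therefore

$$\mathbb E\big[|\eta_k|\mathbf 1\{|\eta_k|>b_k\}\big]\le Cv_k,\qquad P(|\eta_k|>b_k)\le Cv_k^{1/2}\ell_k/k.$$

The second bound is summable, and $\sum_{k\le n}v_k=O(nv_n)$. It thus suffices to control the centred versions $\eta_k'$ of $\eta_k\mathbf 1\{|\eta_k|\le b_k\}$.

For $k\le N$, these variables are bounded by $Cb_N$, and their variances sum to at most $CNv_Nb_N=C\ell_Nb_N^2$. For $D\ge1$, Bernstein's maximal inequality gives

$$P\Big(\max_{n\le N}\Big|\sum_{k\le n}\eta_k'\Big|>D\ell_Nb_N\Big)\le2e^{-cD\ell_N}.$$

For large $D$, this is summable along $N=2^i$. Since $\ell_Nb_N=Nv_N$, the Borel–Cantelli lemma yields $\psi_n-\psi(x)=O(v_n)$ almost surely. The result follows because $\psi(x)>0$. ∎

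For the second lemma, let $P\in\mathcal S_a$ satisfy (A4). Choose a compact interval around $y_0$ on which $f(u,\cdot)$ is bounded below by a positive constant, uniformly for $u$ near $x$. By linear independence of $1,y^{-1},y^{-2}$, there is a smooth function $g$ supported in this interval with

$$\int g(y)\,dy=\int y^{-2}g(y)\,dy=0,\qquad\int y^{-1}g(y)\,dy=1.$$

Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ for $\|z\|\le1/2$ and to $0$ for $\|z\|\ge1$. Define $P^{H,\Delta}$ by the density

$$f(u,y)+\Delta\,\zeta\Big(\frac{u-x}H\Big)\phi(u)g(y).$$

**Lemma 2.** *There are $c_0,C_0,H_0>0$ such that, for $H\le H_0$ and $|\Delta|\le c_0H^2$, the law $P^{H,\Delta}$ belongs to $\mathcal S_a$ and satisfies (A4) with the same interval. Moreover,*

$$r(P^{H,\Delta})=(1+\Delta)r(P),\qquad\chi^2(P^{H,\Delta},P)\le C_0\Delta^2H^d.$$

*Proof.* The perturbation has integral zero. For small $H_0$, it is at most $f/2$ in absolute value, and $|\Delta|\le1/2$. It is bounded by $C|\Delta|$ and supported on a set of volume $CH^d$ where $f$ is bounded below. This gives the $\chi^2$ bound.

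The function $\psi$ is unchanged, while $\phi(u)$ is multiplied by $1+\Delta\zeta((u-x)/H)$. Thus (A2) and (A3) are preserved. Also, $\bar r(\rho)$ is multiplied by $1+\Delta\bar\zeta(\rho)$, where $\bar\zeta(\rho)\in[0,1]$ equals $1$ for $\rho\le H/2$. Since

$$\big|\log(1+\Delta\bar\zeta(\rho))-\log(1+\Delta)\big|\le2|\Delta|\,\mathbf 1\{\rho>H/2\}\le8c_0\rho^2,$$

(A1) holds with the constant $L_0+8c_0$. This is less than $L$ for small $c_0$. ∎

The third lemma is a form of Farrell's argument [6].

**Lemma 3.** *Let $n_j=j!$, and suppose that $n_j\chi^2(Q_j,P)\le\log j$ for large $j$. Then every stopping time $\nu$ satisfies*

$$\liminf_{j\to\infty}Q_j(\nu\le n_j)\le P(\nu<\infty).$$

*Proof.* On $\mathcal F_n$, the likelihood ratio of $Q_j$ to $P$ has second moment $(1+\chi^2(Q_j,P))^n$ under $P$.

For $n=n_{j-1}$, this is at most $j^{1/j}$, which tends to $1$. Hence $Q_j(\nu\le n_{j-1})\le P(\nu<\infty)+o(1)$.

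For $n=n_j$, it is at most $j$. With $F_j=\{n_{j-1}<\nu\le n_j\}$, the Cauchy–Schwarz inequality gives $Q_j(F_j)^2\le jP(F_j)$. The $F_j$ are disjoint, so $\sum_jP(F_j)\le1$, and therefore $\liminf jP(F_j)=0$. ∎

### 5.1 Proof of Theorem 1

Call a trial *unsafe* if its candidate satisfies $t<r$. This event is determined at the beginning of the trial. In an unsafe trial, (A1) gives $\tau\le re^{-L\rho^2}\le\bar r(\rho)$. Conditionally on the past, the scores are then i.i.d. with mean

$$\mathbb E\xi_k=\tau\big(\tau-\bar r(\rho)\big)\,\mathbb E[Y^{-2}\mathbf 1\{X\in B_\rho\}], \tag{8}$$

which is nonpositive.

We have $e^{y-y^2}\le1+y$ for $y\ge-1/2$. By (3), for each $z\in[0,1]$ the process $\exp(z\lambda S_n-z^2\lambda^2V_n)$ is therefore a nonnegative supermartingale starting at $1$. So is $M_n$.

Suppose that $U_n<r$ for some $n$. Then some unsafe trial succeeds. If the first to do so is the $j$-th unsafe trial, the preceding $j-1$ unsafe trials all failed. Its counter therefore satisfies $\kappa\ge j$, and its process $M$ reaches $j(j+1)/\alpha$.

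The beginning of the $j$-th unsafe trial is a stopping time, possibly infinite. By Ville's inequality, the probability that this trial exists and its process reaches $j(j+1)/\alpha$ is at most $\alpha/(j(j+1))$. These bounds sum to $\alpha$. ∎

### 5.2 Proof of Theorem 2

**Step 1: the proposals are eventually accurate.** Choose $\delta_*\in(0,\min\{1,L\}]$ so that $\psi\ge\psi(x)/2$ on the ball of radius $(\delta_*/L)^{1/2}$. Call the index $i$ *regular* if

$$|\theta_i-\log r|\le\delta_i\le\delta_*.$$

This event belongs to $\mathcal F_{2^i}$.

By Lemma 1, $\theta_i-\log r=O(\varepsilon_i)$ almost surely. Since $\varepsilon_{l-1}-\varepsilon_l\ge c\varepsilon_{l-1}$, the sequence $A_i$ increases to a finite limit $A_\infty$. Telescoping gives

$$|\theta_i-\log r|\le\sum_{l>i}|\theta_l-\theta_{l-1}|\le A_\infty\varepsilon_i.$$

Eventually $A_\infty\le2A_i$, and $\delta_i\to0$. Thus almost surely all large indices are regular.

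**Step 2: the duration of a regular trial.** Condition on $\mathcal F_{2^i}$, and suppose that a trial with regular index $i$ begins. Write $\delta=\delta_i$. Then $\lambda=L\rho^2=\delta$ and $\log\tau=\theta_i+3\delta$. By (A1),

$$\delta\le\log\big(\tau/\bar r(\rho)\big)\le5\delta,\qquad r\le\tau\le e^4r.$$

The identity (8) and (A2) give deterministic constants $c_1,C_1>0$ such that

$$\mathbb E\xi_k\ge c_1\delta\rho^d,\qquad\mathbb E\xi_k^2\le C_1\rho^d,\qquad\mathbb E|\xi_k|^{5/2}\le C_1\rho^d. \tag{9}$$

For an integer $s\ge1$, put

$$n=2^{i+s},\qquad m=n-2^i,\qquad T=m\delta^2\rho^d,\qquad z_0=\min\{1,c_1/(8C_1)\}.$$

Since $e^{-y}\le1-y+y^2$ for $y\ge-1$, we have $\mathbb Ee^{-z_0\delta S_n}\le\exp(-z_0c_1T+z_0^2C_1T)$. Markov's inequality yields

$$P(\delta S_n\le c_1T/2\mid\mathcal F_{2^i})\le e^{-z_0c_1T/4}.$$

The inequality of [2], applied with $p=5/4$ to $\xi_k^2-\mathbb E\xi_k^2$, yields

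$$P(\delta^2V_n>2C_1T\mid\mathcal F_{2^i})\le C(m\rho^d)^{-1/4}.$$

Outside these two events, the exponent defining $M_n$ is at least $z_0c_1T/8$ for every $z\in[z_0/2,z_0]$. Hence $M_n\ge(z_0/2)e^{z_0c_1T/8}$. Either this lower bound reaches the threshold in (4), or $1\le C\kappa^2e^{-cT}$.

Since $\delta\ge\varepsilon_i$ and $m\ge2^{i+s-1}$, we also have

$$T\ge c\,2^s\ell_{2^i}^{\,1-ad/2},\qquad m\rho^d\ge c\,2^{s+4i/(d+4)}.$$

In both cases, therefore,

$$P\Big(M_{2^{i+s}}<\frac{\kappa(\kappa+1)}\alpha\ \Big|\ \mathcal F_{2^i}\Big)\le C\kappa^2\exp\big(-c\,2^s\ell_{2^i}^{\,1-ad/2}\big)+C\,2^{-s/4-i/(d+4)}. \tag{10}$$

**Step 3: finitely many failures.** Take $s=i$ in (10). Since $\kappa\le i$ and $ad\le2$, the resulting bounds are summable over $i$. By the Borel–Cantelli lemma and Step 1, almost surely only finitely many trials fail. Let $\kappa_\infty<\infty$ be the final value of the counter.

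**Step 4: the last completed trial is recent.** Let $I(N)$ be the largest index of a trial that does not exceed $N$. Let $J(N)=I(I(N)-1)$ be the index of the preceding trial. Successive indices at most double, so $I(N)\ge N/2$ and $J(N)\ge N/4$ for $N\ge2$.

If $I(N)=N-s$ with $s\ge1$, that trial has not ended by time $2^N$. A union bound in (10) gives, for all positive integers $k_0,s_0$,

$$P(N-I(N)>s_0)\le P(\kappa_\infty>k_0)+P(I(N)\text{ is not regular})+C\sum_{s>s_0}\big(k_0^2e^{-c2^s}+2^{-s/4}\big).$$

Let $N$, then $s_0$, then $k_0$ tend to infinity. This shows that $N-I(N)=O_{\mathbb P}(1)$. On the event $I(N)\ge N-s_0$, we have $J(N)\ge I(N-s_0-1)$. Hence $N-J(N)=O_{\mathbb P}(1)$ as well.

Almost surely, for large $N$, the trial $J(N)$ is regular and has succeeded by time $2^N$. Its candidate is at most $re^{5\delta_{J(N)}}$. Thus, for $2^N\le n<2^{N+1}$,

$$U_n-r\le C\delta_{J(N)}\le CA_\infty2^{N-J(N)}v_n. \tag{11}$$

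This proves the rate in probability.

Finally, let $a=0$. Since $\kappa\le i$ and $\ell_{2^i}\ge\log i-1$, the right side of (10) is summable over $i$ for some fixed large $s$. Almost surely, every trial of large index $i$ then succeeds by time $2^{i+s}$. So $N-J(N)$ is bounded, and (11) gives the almost sure rate. ∎

### 5.3 Proof of Corollary 1

Part 1 follows from Theorems 1 and 2 and a union bound.

For part 2, run a second sequence of trials, with its own counter and with

$$t=e^{\theta_i-4\delta_i},\qquad\tau=te^{L\rho^2},\qquad\xi_k=\mathbf 1\{X_k\in B_\rho\}\,\frac{\tau/Y_k-\tau^2/Y_k^2}{1+4\tau^2/y_*^2}\ge-\frac14.$$

Let $D_n$ be the largest candidate that has succeeded by time $n$, or $0$ if there is none.

If $t>r$, then $\tau\ge\bar r(\rho)$ and $\mathbb E\xi_k\le0$. The argument of Section 5.1 therefore gives simultaneous coverage for $D_n$. At a regular index, $\delta\le\log(\bar r(\rho)/\tau)\le5\delta$, so (9) holds, and $t\ge re^{-5\delta}$. Steps 2–4 of Section 5.2 then give $(r-D_n)_+=O_{\mathbb P}(v_n)$. The intervals $[D_n,U_n]$, computed with $\alpha/2$ on each side, have the required properties. ∎

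### 5.4 Proof of Proposition 1

For $0<p<1$, define $Q_p$ by drawing $(X,Y)$ from $P$ and, independently with probability $p$, replacing $Y$ by $pY$. This multiplies the conditional inverse moment of order $q$ by the constant $1-p+p^{1-q}$. Finite inverse moments remain finite, and the ratios $\bar r(\rho)/r$ are unchanged. Thus $Q_p\in\mathcal S_a$ and

$$r(Q_p)=\frac{2-p}{1-p+1/p}\,r(P)\le2p\,r(P).$$

The laws of the first $n$ observations under $P$ and $Q_p$ differ by at most $np$ in total variation. Hence

$$Q_p\big(D_n\le r(Q_p)\big)\le P\big(D_n\le2p\,r(P)\big)+np.$$

Let $p\downarrow0$. ∎

### 5.5 Proof of Theorem 3

For (6), apply Lemma 2 with $H=n^{-1/(d+4)}$ and $\Delta=cH^2$, where $0<c\le c_0$. On $\mathcal F_n$, the total variation distance between $P$ and $P^{H,\Delta}$ is at most $(e^{C_0c^2}-1)^{1/2}$. Coverage under $P^{H,\Delta}$ gives, for large $n$,

$$P\big(\widetilde U_n\ge r+cr\,n^{-2/(d+4)}\big)\ge1-\alpha-(e^{C_0c^2}-1)^{1/2}.$$

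Letting $c\downarrow0$ proves (6).

For (7), fix $c\in(0,c_0]$ with $C_0c^2\le1/2$. Let $Q_j=P^{H,\Delta}$ with $H=(\ell_{n_j}/n_j)^{1/(d+4)}$ and $\Delta=cH^2$. Since $\ell_{n_j}\sim\log j$, for large $j$ we have

$$n_j\chi^2(Q_j,P)\le\ell_{n_j}/2\le\log j.$$

For large $j_0$, define the stopping time

$$\nu=\inf\{n_j:\ j\ge j_0,\ \widetilde U_{n_j}\ge r(Q_j)\}.$$

Coverage gives $Q_j(\nu\le n_j)\ge1-\alpha$ for $j\ge j_0$. By Lemma 3, $P(\nu<\infty)\ge1-\alpha$. Letting $j_0\to\infty$ proves (7), with the constant $cr$. ∎

### 5.6 Proof of Theorem 4

**Step 1: one perturbation.** Let $P\in\mathcal S_a$ satisfy (A4), and fix any $c\in(0,c_0]$ with $C_0c^2\le1/2$. Let $Q_j=P^{H,\Delta}$ with $H=h_{n_j}$ and $\Delta=-cv_{n_j}$. By (2), Lemma 2 applies for large $j$, and $n_j\chi^2(Q_j,P)\le\ell_{n_j}/2\le\log j$.

Put $\nu=\inf\{n:\widetilde U_n<r(P)\}$. Simultaneous coverage under $P$ means that $P(\nu<\infty)\le\alpha$. Lemma 3 therefore gives

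$$\limsup_{j\to\infty}Q_j\big(\widetilde U_{n_j}\ge r(P)\big)\ge1-\alpha,\qquad\text{where}\quad r(P)-r(Q_j)=c\,r(P)\,v_{n_j}. \tag{12}$$

**Step 2: iteration.** Under $P_0$, let $X$ be uniform on $B_2$, and let $Y$ be independent of $X$ and uniform on $[1,2]$. The functions $\phi$ and $\psi$ are constant on $B_1$, so $P_0$ belongs to $\mathcal S_a$ and satisfies (A4). We use the same $g$, supported in $[1,2]$, at every stage.

Set $N_0=1$ and, for this construction, $H_0=1$. Given $P_{l-1}$, apply Step 1 with a constant $c_l\le2^{-l}$. By (12) and $w_n=o(v_n)$, we can choose $N_l>N_{l-1}$ so that

$$H_l=h_{N_l},\qquad\Delta_l=-c_lv_{N_l},\qquad P_l=P_{l-1}^{H_l,\Delta_l}$$

satisfy

$$P_l\big(\widetilde U_{N_l}\ge r(P_{l-1})\big)\ge1-\alpha-1/l,\qquad r(P_{l-1})-r(P_l)>w_{N_l}, \tag{13}$$

$$H_l\le H_{l-1}/4,\qquad N_{l-1}\,d_{TV}(P_l,P_{l-1})\le2^{-l}. \tag{14}$$

Here $d_{TV}$ is the total variation distance for one observation. By Lemma 2, $P_l$ again belongs to $\mathcal S_a$ and satisfies (A4).

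**Step 3: the limit belongs to $\mathcal S_a$.** Since $|\Delta_l|\le2^{-l}$, the densities converge uniformly on $B_2\times[1,2]$ to a bounded density. Let $P$ be the corresponding law. It satisfies (A2), and its function $\psi$ is constant on $B_1$. On $B_1$, its function $\phi$ is a positive constant times the uniformly convergent product

$$\prod_{l\ge1}\Big(1+\Delta_l\,\zeta\Big(\frac{u-x}{H_l}\Big)\Big).$$

Thus $\phi$ is continuous and positive, $r(P_l)\downarrow r(P)>0$, and (A1) passes to the limit.

Away from $x$, the function $\phi$ is smooth. It is locally constant outside the disjoint shells $H_l/2\le\|u-x\|\le H_l$. On the $l$-th shell only the $l$-th factor varies, so (2) gives

$$\|\nabla\phi(u)\|\le C2^{-l}H_l,\qquad\|\nabla^2\phi(u)\|\le C|\Delta_l|H_l^{-2}\le C2^{-l}\ell_{N_l}^{-a}.$$

Hence $\nabla\phi(u)=o(\|u-x\|)$ and $\nabla^2\phi(u)\to0$ as $u\to x$. It follows that $\phi$ is twice continuously differentiable, with $\nabla^2\phi(x)=0$. Since $\ell_{N_l}\sim\log\log(1/H_l)$, the second bound also gives the modulus in (A3). Therefore $P\in\mathcal S_a$.

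**Step 4: conclusion.** By (14), the total variation distance between $P$ and $P_l$ on $\mathcal F_{N_l}$ is at most

$$N_l\sum_{m>l}d_{TV}(P_m,P_{m-1})\le2^{-l}.$$

Since $r(P)\le r(P_l)$, (13) yields

$$P\big(\widetilde U_{N_l}-r(P)>w_{N_l}\big)\ge1-\alpha-1/l-2^{-l}.$$

Letting $l\to\infty$ completes the proof. ∎
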